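# Near-minimax individual regret for distributed online convex optimization on arbitrary time-varying directed graphs in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines the minimax individual regret of every agent on every sequence of directed graphs, up to logarithmic factors, when the dimension $d$ and the number of agents are fixed. The costs are convex, Lipschitz and fixed in advance, the decision set is bounded, and each agent observes a value and a subgradient only at its own state. Algorithms may be randomized, may depend on the graph sequence, and are unrestricted in computation and message size. No connectivity is assumed. We show that the least regret the network can secure for agent $j$ is of order $\sqrt{S_j}+D^{d/(d+2)}$. Here $S_j$ is the age of the information available to $j$, summed over time, and $D$ is the longest period during which some agent receives no fresh information from some other agent. In particular, suppose that a fixed digraph is not strongly connected but every agent has a path to $j$. Then the minimax regret of $j$ over $T$ rounds is of order $\sqrt T$ for $d\le2$ and $T^{d/(d+2)}$ for $d\ge3$, up to logarithmic factors. The remaining agents explore on behalf of $j$, and their own regret is not controlled.

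## I. INTRODUCTION

In distributed online optimization, a group of agents faces a stream of private convex costs. Each agent is judged by its *individual regret*, which compares the cost of the whole network along that agent's states with the cost of the best fixed decision. Akbari, Gharesifard and Linder [1] showed that this regret can be small even when the links are directed, unbalanced and time-varying. Their algorithm, based on the subgradient-push method [2], has regret $\mathcal O((\ln T)^2)$ for locally strongly convex costs on uniformly strongly connected sequences of digraphs.

Uniform strong connectivity excludes a basic feature of directed networks: information may move quickly in one direction and slowly, or never, in the other. A fusion center, for example, may hear from its sensors at every step and rarely answer them. It is natural to expect that the regret of an agent depends only on how quickly information reaches it. In the model of [1], however, an agent sees its cost only through a value and a subgradient at its own state. A sensor that does not hear from the center therefore does not know where to evaluate its cost. This paper asks how much such ignorance costs, and hence which connectivity individual regret requires.

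Distributed versions of online gradient descent [3] and of dual averaging appear in [4], [5], [6]; see [7] for a recent survey. For fixed connected undirected graphs, the optimal dependence on the spectral gap is known up to logarithmic factors [8], with extensions to compressed messages [9] and delayed feedback [10]. These results require every agent to hear from every other one, and they give one bound for all agents. The limiting behavior of diffusion algorithms on weakly connected networks is studied in [11]. For a single learner with delayed subgradients, the regret is governed by the square root of the total delay [12], [13], but there the learner chooses the points at which subgradients are taken. The learner also controls the observations in the decoupled bandit problem of [14]. We are not aware of earlier regret bounds in which the agents making the observations cannot be steered by the agent that needs them.

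*Statement of contributions:* We consider Lipschitz convex costs on a convex body in $\mathbb R^d$, chosen by an oblivious adversary. Algorithms are randomized, know the graph sequence, and have unrestricted messages. For every graph sequence and every agent $j$, we prove that the minimax individual regret is
$$\sqrt{S_j}+D^{d/(d+2)},$$
up to a power of $\ln T$ and factors depending on $d$ and the number of agents. The theorem also covers any group of agents served simultaneously. The first term is the familiar cost of delay. The second term is new, and has three consequences.

- A link can affect the regret of $j$ even though it does not help any observation reach $j$ sooner.
- On fixed digraphs, strong connectivity is necessary for regret $\tilde{\mathcal O}(\sqrt T)$ exactly when $d\geq3$.
- Slow communication away from $j$ has an additive cost. Silences of length up to $T^{1/2+1/d}$ elsewhere in the network cost at most logarithmic factors, however often they recur.

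The main new tool is a sampling rule by which an isolated agent, taking one subgradient per round, describes an adversarial sum of convex functions uniformly over the decision set. Its geometry is related to polytope approximation [15] and to the use of Macbeath regions and volume products in that subject, see [16]. It is made online through multiplicative weights and the minimax theorem, as in [17]. To make the dependence on $D$ additive, we adapt two devices from bandit convex optimization: focus regions with restarts [18], [19], and a convex lower surrogate of the cost [19], [20].

*Organization:* Section II collects preliminaries, and Section III states the problem. Section IV describes the algorithm. Section V proves the main result and derives its consequences for connectivity. Section VI applies it to a sensor network, and Section VII concludes. The Appendix contains a concentration lemma and the construction of the sampling rule.

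## II. MATHEMATICAL PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean norm and $\bar B(x,r)$ for a closed ball. The symbol $|K|$ denotes volume, or cardinality if $K$ is finite. For a probability measure $\nu$, we put $\nu f=\int f\,d\nu$. For a probability vector $p$ on a finite set, we put $\langle p,\ell\rangle=\sum_xp(x)\ell(x)$. The letters $c,C$ denote positive constants that depend only on $d$ and may change from line to line. The notations $\tilde{\mathcal O}$ and $\tilde\Theta$ hide powers of $\ln T$.

*Convex analysis:* Let $\mathcal F$ be the set of convex $1$-Lipschitz functions on $\mathbb R^d$. Each function comes with a fixed measurable choice of subgradients. For a convex body $K$ with centroid $c_K$, let $K_\alpha=c_K+\alpha(K-c_K)$. If $K\subset\bar B(0,1)$, we fix a $1/T$-net $\mathcal N(K)\subset K$ with at most $(3T)^d$ points. We use three standard facts.

(F1) For a convex body $P$, the polar of $P-P$ satisfies $|P|\,|(P-P)^\circ|\ge c$. This follows from John's theorem and the Rogers–Shephard inequality [21].

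(F2) A closed halfspace containing $c_K$ contains at least a fraction $1/e$ of the volume of $K$ [22].

(F3) Let $\psi:\mathbb R^d\to\mathbb R$ be convex and $\delta>0$. Let $P$ be the set of $p$ such that $\psi(y)\ge\psi(x)+p^\top(y-x)-\delta$ for all $y$. Then, by [23, Section 23],
$$\max_{p\in P}p^\top u=\inf_{s>0}\frac{\psi(x+su)-\psi(x)+\delta}{s}.$$

*Graph theory:* Let $\mathcal G(t)=(\mathcal V,\mathcal E(t))$ be digraphs on $\mathcal V=\{1,\dots,n\}$. We write $(i,s)\leadsto(j,t)$ if $s<t$ and there are vertices $i=v_s,\dots,v_t=j$ such that, for $s\le r<t$, either $v_r=v_{r+1}$ or $(v_r,v_{r+1})\in\mathcal E(r)$. The *age* of the information of $j$ at time $t$ is
$$\tau_j(t)=t-\max\{s\ge1:(i,s)\leadsto(j,t)\text{ for all }i\in\mathcal V\},$$
where $\max\emptyset=0$. Thus $1\le\tau_j(t)\le t$, and $t-\tau_j(t)$ is nondecreasing. For a nonempty set $J\subset\mathcal V$, define
$$\tau_J(t)=\max_{j\in J}\tau_j(t),\qquad S_J=\sum_{t=1}^T\tau_J(t),\qquad D=\max_{t\le T}\tau_{\mathcal V}(t).\tag{1}$$
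Note that $D\le T\le S_J$. We write $S_j$ for $S_{\{j\}}$.

## III. PROBLEM STATEMENT

Let $n,T\ge2$. In round $t$, each agent $i$ chooses a state $z_i(t)\in\mathcal X$. It observes $f_i^t(z_i(t))$ and a subgradient $g_i(t)$ of $f_i^t$ at that point. It then sends an arbitrary message to its out-neighbors in $\mathcal G(t)$. The observation of $i$ in round $s$ can thus influence $z_j(t)$ exactly when $(i,s)\leadsto(j,t)$.

**Assumption 3.1:** The set $\mathcal X$ is a convex body with $\bar B(0,1/d)\subset\mathcal X\subset\bar B(0,1)$. The costs $f_i^t$ belong to $\mathcal F$ and are fixed before the first round.

By John's theorem, an affine change of coordinates puts any convex body in this position. With $f^t=\sum_if_i^t$, the individual regret of agent $j$ is
$$\mathsf R^j(T)=\sum_{t=1}^Tf^t(z_j(t))-\min_{x\in\mathcal X}\sum_{t=1}^Tf^t(x).$$
For a given graph sequence and group $J$, we study
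$$\mathsf R_J^*(T)=\inf_{\text{algorithms}}\ \sup_{\text{costs}}\ \max_{j\in J}\ \mathbb E\,\mathsf R^j(T).$$
The infimum is over randomized algorithms, which may depend on $J$, $T$ and the graph sequence. The case $J=\mathcal V$ is the usual worst-agent criterion. The case $J=\{j\}$, written $\mathsf R_j^*(T)$, is the best that the network can do for agent $j$.

## IV. DISTRIBUTED ONLINE SURVEY-AND-FOCUS ALGORITHM

We call the agents in $J$ *learners* and the others *explorers*. The learners share a common state $y^t$ and maintain a convex region in which they ask the explorers to sample. A change of region may take $D$ rounds to become known. To cover these periods, each explorer also runs a survey of all of $\mathcal X$, which needs no incoming messages.

The algorithm has three ingredients. The first handles delays by interleaving, in the spirit of [12].

**Lemma 4.1:** The rounds can be split into consecutive blocks $I_k=\{t_k,\dots,t_{k+1}-1\}$, of lengths $b_k\le D$, such that

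(i) $t-\tau_J(t)<t_k$ for $t\in I_k$;

(ii) observations made in $I_k$ can reach all learners before $I_{k+2}$ begins;

(iii) $S_J/2\le\sum_kb_k^2\le2S_J$.

*Proof:* Let $t_1=1$. Let $t_{k+1}$ be the first $t\le T$ with $t-\tau_J(t)\ge t_k$, or $T+1$ if there is none. This gives (i) and (ii). For $t\in I_k$ we have $t-t_k+1\le\tau_J(t)\le b_{k-1}+b_k$, where $b_0=0$. Hence $b_k\le D$, and summing over $t$ gives (iii). ∎

The second ingredient expresses differences of averages through subgradients.

**Lemma 4.2:** Let $\nu,\nu'$ be probability measures with densities at most $\varrho$ on a convex set $Q$ of diameter at most $a$. There is a vector field $V$, vanishing outside $Q$, with $\|V\|\le2^da\varrho$ and $\int\|V\|\le a$, such that
$$\nu f-\nu'f=\int g(q)^\top V(q)\,dq$$
for every $f\in\mathcal F$ with subgradients $g(\cdot)$.

*Proof:* Take independent $Y\sim\nu$, $Y'\sim\nu'$ and $s$ uniform on $[0,1]$, and put $q=sY+(1-s)Y'$. One of the two coefficients is at least $1/2$, so $q$ has a density $\pi\le2^d\varrho$. Integration along the segment gives $\nu f-\nu'f=\mathbb E[g(q)^\top(Y-Y')]$. Take $V(q)=\pi(q)\,\mathbb E[Y-Y'\mid q]$. ∎

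The third ingredient is the survey, constructed in the Appendix. Let $\nu_0$ be the uniform distribution on $\mathcal X$.

**Proposition 4.3 (Survey):** Let $\epsilon=2^{-\kappa}$, with $\kappa\ge1$ an integer, and let $\mu$ be a probability vector on a finite set $\mathcal N\subset\mathcal X$. There is a random triple $(q,v,w)$, with $q\in\mathcal X$ and $v,w:\mathcal N\to\mathbb R^d$, having the following properties. For $f\in\mathcal F$ with subgradients $g(\cdot)$, put
$$Uf(x)=\mathbb E[g(q)^\top v(x)],\qquad\Delta f(x)=\mathbb E[g(q)^\top w(x)].$$
Then, for all $f\in\mathcal F$ and $x\in\mathcal N$,

(i) $0\le\Delta f(x)\le2$ and $-\epsilon\le Uf(x)-(f(x)-\nu_0f)\le\Delta f(x)+\epsilon$;

(ii) $\langle\mu,\Delta f\rangle\le8\epsilon$;

(iii) $\|w(x)\|\le\|v(x)\|\le C\kappa\epsilon^{(1-d)/2}$ and $\mathbb E\|v(x)\|^2\le C\kappa^2(1+\epsilon^{1-d/2})$.

One subgradient thus estimates $f$ at all points of $\mathcal N$, up to a common constant. It also estimates an upper bound $\Delta f$ on the bias, which is small on average under any prescribed $\mu$.

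We can now describe the algorithm. Its parameters are
$$\begin{gathered}
\lambda=\ln(nT),\qquad H=\sqrt{S_J}+D^{d/(d+2)},\qquad\kappa=1+\Big\lceil\tfrac{2}{d+2}\log_2D\Big\rceil,\qquad\epsilon=2^{-\kappa},\\
m=1+\lceil3^{d+1}d\ln(2T)\rceil,\qquad\gamma=\frac1{200m},\qquad W=C_0\lambda^dH,\\
\omega=W\big(7+3\ln(5(3T)^d(nT)^3)\big),\qquad\Gamma=100m\omega,
\end{gathered}\tag{2}$$
where $C_0\ge2$ is a sufficiently large constant depending only on $d$.

All agents forward everything they know, including their random draws. They run two independent copies of the procedure below, one on the odd blocks of Lemma 4.1 and one on the even blocks. From now on, rounds and blocks are those of one copy. At the start of a block, all learners have the records of all earlier blocks, so they can make identical computations.

*Explorers.* Time is divided into windows $\{rD+1,\dots,(r+1)D\}$. In round $t$, explorer $i$ forms the probability vector
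$$\mu_i^t(x)\propto\exp\Big(\frac1W\sum_s2g_i(s)^\top w_i^s(x)\Big),\qquad x\in\mathcal N(\mathcal X),\tag{3}$$
where $s$ runs over the earlier rounds of the current window. It then tosses a fair coin $\iota_i^t\in\{0,1\}$.

- If $\iota_i^t=0$, it draws $(z_i(t),v_i^t,w_i^t)$ from the survey for $\mu_i^t$.
- If $\iota_i^t=1$, it draws $z_i(t)$ uniformly from the latest region announced to it, initially $\mathcal X$, and sets $v_i^t=w_i^t=0$.

*Learners.* The blocks are grouped into alternating *phases* and *transitions*, and these are grouped into *epochs*. Each epoch starts with a phase whose region is $K=\mathcal X$. Within a phase or transition, *exponential weights* for losses $\hat\ell^t$ means
$$p^t(x)\propto\exp\Big(-\frac1W\sum_s\hat\ell^s(x)\Big),\tag{4}$$
where $s$ runs over the earlier blocks of that phase or transition. We write $\bar x^t=\sum_xp^t(x)x$.

*A phase with region $K$.* Let $Z$ be uniform on $K_{1/2}$. For $x\in\mathcal N(K)$, let $V_x$ be the field of Lemma 4.2 for the laws of $(1-\gamma)x+\gamma Z$ and $Z$, with $Q=K$. The learners use exponential weights on $\mathcal N(K)$ for the losses
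$$\hat u^t(x)=\frac1n\Big(\sum_{i\notin J}2\iota_i^t|K|\,g_i(t)^\top V_x(z_i(t))+(1-\gamma)\sum_{j\in J}g_j(t)^\top(x-c_K)\Big),\tag{5}$$
and play $y^t=(1-\gamma)\bar x^t+\gamma c_K$. With sums over the phase so far, put
$$\hat u=\sum_t\hat u^t,\qquad\hat A=-\sum_t\langle p^t,\hat u^t\rangle,\qquad\hat M=\frac{\hat u}{1-\gamma}+\hat A.$$
Extend $\hat u$ and $\hat M$ to $K$ by using a nearest point of $\mathcal N(K)$. Let $\hat G$ be the sum of the functions $\hat M$ over the phases of the current epoch, including the present one. The regions of an epoch are nested, so $\hat G$ is defined on $K$. After each block, once its records have arrived, the learners apply two tests in order.

1. *Restart.* If $\min_K\hat G\ge\Gamma$, the phase ends and the next region is $\mathcal X$. The epoch ends after the ensuing transition.
2. *Cut.* Otherwise, if $\hat A\ge5\Gamma$, the phase ends and the next region $K'$ is the closed convex hull of $\{x\in K:\hat G(x)\le3\Gamma\}$.

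If $K'$ has empty interior, the learners keep $K$. This does not occur on the event used in the analysis.

*A transition.* Let $t_0$ be the start of the first block after a phase. The learners announce the next region in round $t_0$. The transition consists of the blocks that start in $[t_0,t_0+D)$. During it, the learners use exponential weights on $\mathcal N(\mathcal X)$ for the losses
$$\hat\ell^t(x)=\frac1n\Big(\sum_{i\notin J}2g_i(t)^\top v_i^t(x)+\sum_{j\in J}g_j(t)^\top(x-c_{\mathcal X})\Big),\tag{6}$$
and play $y^t=\bar x^t$. A transition lies in $[t_0,t_0+2D)$, so it meets at most three windows. By (1), every explorer knows the new region when the next phase starts.

## V. MAIN RESULT

**Theorem 5.1 (Minimax individual regret):** Under Assumption 3.1, for every sequence of digraphs and every nonempty $J\subset\mathcal V$,
$$c\Big(\sqrt{S_J/|J|}+D^{\frac d{d+2}}\Big)\le\mathsf R_J^*(T)\le Cn\,(\ln(nT))^{d+2}\Big(\sqrt{S_J}+D^{\frac d{d+2}}\Big),$$
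where $S_J$ and $D$ are defined in (1), and $c,C>0$ depend only on $d$.

The term involving $D$ is caused by local feedback. If entire cost functions were revealed and forwarded, online gradient descent on the odd and even blocks of Lemma 4.1 would have regret $\mathcal O(n\sqrt{S_J})$.

The lower bound allows function values and full knowledge of the graphs. The algorithm uses only subgradients, and it depends on the graphs only through $\tau_J$ and $D$. It is not computationally efficient, and the two bounds do not match in their dependence on $n$ and $d$.

### A. Proof of the main result

The upper bound holds with high probability.

**Theorem 5.2:** Under Assumption 3.1, with probability at least $1-1/T$, the algorithm of Section IV satisfies $\mathsf R^j(T)\le n\Gamma$ for all $j\in J$.

The proof uses three lemmas. Fix one copy of the algorithm, and let $\mathbb E_t$ denote expectation given its draws before round $t$. Define
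$$F^t(x)=\frac1n\Big(\sum_{i\notin J}f_i^t(x)+\sum_{j\in J}g_j(t)^\top x\Big).$$
Then $F^t\in\mathcal F$. The costs are fixed and $y^t$ is constant on each block, so $F^t$ is determined before the block containing $t$ begins. By convexity,
$$f^t(y^t)-f^t(x)\le n\big(F^t(y^t)-F^t(x)\big).\tag{7}$$
We call the sum of $F^t(y^t)-F^t(x)$ over a set of rounds its *excess against $x$*.

In a phase with region $K$, define on all of $\mathcal X$
$$u^t(x)=\mathbb E_ZF^t((1-\gamma)x+\gamma Z)-\mathbb E_ZF^t(Z).$$
With sums over the phase so far, put
$$u=\sum_tu^t,\qquad A=-\sum_t\langle p^t,u^t\rangle,\qquad M=\frac u{1-\gamma}+A.$$
The function $u^t$ is convex and $(1-\gamma)$-Lipschitz, and $|u^t|\le2$. Convexity gives
$$F^t((1-\gamma)x+\gamma c_K)-\mathbb E_ZF^t(Z)\le u^t(x)\le(1-\gamma)\big(F^t(x)-\mathbb E_ZF^t(Z)\big).\tag{8}$$
Apply the left inequality at $\bar x^t$, where $u^t(\bar x^t)\le\langle p^t,u^t\rangle$, and the right inequality at $x$. Summing over the phase gives
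$$\sum_t\big(F^t(y^t)-F^t(x)\big)\le-M(x)\qquad\text{for all }x\in\mathcal X.\tag{9}$$

**Lemma 5.3:** With probability at least $1-1/T$, the following hold in both copies.

(i) Every transition has excess at most $10\omega$ against every $x\in\mathcal X$.

(ii) At the end of every block of a phase with region $K$, we have $|\hat A-A|\le\omega$. Moreover, $|\hat u-u|\le2\omega$ and $-A\le u+2\omega$ on $K$.

*Proof:* We apply Lemma A.1, with $\beta=(nT)^{-3}$, to each window of each explorer, each transition and each phase, conditionally on the past at its start. There are at most $2nT$ applications, so all succeed with probability at least $1-1/T$. In each one, the error term of Lemma A.1 is at most $\omega$.

We first check the size conditions. We have $\sum_kb_k^2\le2S_J\le W^2$ and $D\le W^2$. Since $\epsilon D^{2/(d+2)}\in[1/4,1/2]$,
$$\epsilon D\le H,\qquad\kappa\epsilon^{(1-d)/2}\le C\lambda H,\qquad D\kappa^2(1+\epsilon^{1-d/2})\le C\lambda^2H^2.$$
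By Proposition 4.3(iii), for $C_0$ large, the summands in (3) and the losses (6) are bounded by $W$ and have conditional second moments at most $W^2/(2D)$. The two laws defining $V_x$ have densities at most $(2/\gamma)^d/|K|$. Hence $|\hat u^t|\le C\gamma^{-d}\le W/\sqrt T$.

For a window of explorer $i$, put $\Delta_i^t(x)=\mathbb E_t[2g_i(t)^\top w_i^t(x)]$. Proposition 4.3 gives $0\le\Delta_i^t\le2$ and $\langle\mu_i^t,\Delta_i^t\rangle\le8\epsilon$. Apply Lemma A.1(ii) with batches of length one, estimated losses $-2g_i(t)^\top w_i^t$, and $\ell^t=-\Delta_i^t$. It yields
$$\sum_{t\text{ in the window}}\Delta_i^t(x)\le8\epsilon D+\omega\qquad\text{for all }x\in\mathcal N(\mathcal X).\tag{10}$$

For a transition, take $\ell^t=F^t-\nu_0F^t-\epsilon$. By Proposition 4.3(i),
$$\ell^t\le\mathbb E_t\hat\ell^t\le\ell^t+2\epsilon+\frac1n\sum_{i\notin J}\Delta_i^t.$$
The $\Delta_i^t$ are nonnegative, so (10) also bounds their sum over any part of a window. Since $F^t(y^t)\le\langle p^t,F^t\rangle$, Lemma A.1(ii) bounds the excess against a net point by $\omega+4\epsilon D+3(8\epsilon D+\omega)$. Passing to an arbitrary point adds at most $2$. As $\epsilon D\le\omega/7$, this proves (i).

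For a phase, Lemma 4.2 gives $\mathbb E_t\hat u^t=u^t$ on $\mathcal N(K)$. Lemma A.1 with $\ell^t=u^t$ gives the three bounds in (ii) on the net, each with error $\omega$. Since $u$ is $T$-Lipschitz, extending them to $K$ adds at most $1\le\omega$. ∎

For the rest of the proof of Theorem 5.2, we work on the event of Lemma 5.3.

**Lemma 5.4:** At the end of every block of a phase with region $K$,
$$M\ge-10\omega\quad\text{and}\quad|\hat M-M|\le5\omega\qquad\text{on }K.$$
If $\hat A\ge5\Gamma$, then $M(z)\ge4.9\Gamma$ for some $z\in K_{2/3}$.

*Proof:* The bound on $|\hat M-M|$ follows from Lemma 5.3(ii). Before the latest block we had $\hat A<5\Gamma$, and one block changes $A$ by at most $2b_k\le2\omega$. Hence $A\le6\Gamma$. On $K$, it follows that
$$M\ge\frac{-A-2\omega}{1-\gamma}+A=-\frac{\gamma A+2\omega}{1-\gamma}\ge-12\gamma\Gamma-4\omega=-10\omega.$$

Let $x'$ maximize $\sum_tF^t$ over $K_{1/2}$, the sum being over the phase. Define $z$ by $(1-\gamma)z+\gamma c_K=x'$. Then $z\in K_{2/3}$, and (8) gives $u(z)\ge0$. Thus $M(z)\ge A\ge\hat A-\omega$, which proves the last claim. ∎

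Let $G$ be the sum of the functions $M$ over the phases of the current epoch. It is convex and $T$-Lipschitz on $\mathcal X$. The next lemma shows that an epoch needs few announcements, and that a restart occurs only when the learners are well ahead of every fixed decision.

**Lemma 5.5:** Every epoch has at most $m$ phases. At the end of every block of a phase, $G\ge-0.1\Gamma$ on $\mathcal X$. At a restart, $G\ge0.9\Gamma$ on $\mathcal X$.

*Proof:* Consider the first $m$ phases of an epoch. The regions are nested and $\Gamma=100m\omega$, so Lemma 5.4 gives
$$G\ge-0.1\Gamma\quad\text{and}\quad|\hat G-G|\le0.1\Gamma\qquad\text{on the current region }K.\tag{11}$$

We first show that
$$G\ge2.8\Gamma\qquad\text{on }\mathcal X\setminus K.\tag{12}$$
At a cut, every removed point has $\hat G>3\Gamma$. By continuity, $G\ge2.9\Gamma$ at that time on the closure of the removed set. A point of $K\cap\operatorname{cl}(\mathcal X\setminus K)$ belongs to such a closure and to all later regions. By Lemma 5.4, it still has $G\ge2.8\Gamma$.

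There is also a point $x_0\in K$ with $G(x_0)\le1.2\Gamma$. Indeed, the preceding restart test in this epoch failed, so some point had $\hat G<\Gamma$, and hence $G\le1.1\Gamma$. That point survived any cut. If there was no preceding test, then $G$ was zero. The latest block changed $G$ by at most $5b_k\le0.1\Gamma$.

For $x\in\mathcal X\setminus K$, the segment from $x_0$ to $x$ meets $K\cap\operatorname{cl}(\mathcal X\setminus K)$. Convexity along this segment proves (12). The same argument proves (12) for $K'$ immediately after a cut. The two lower bounds in the lemma now follow from (11) and (12).

It remains to count the cuts. At a cut, $G\le3.1\Gamma$ on $K'$, by (11) and convexity. Lemma 5.4 gives $z\in K_{2/3}$ with $G(z)\ge4.8\Gamma$, so $z\notin K'$. Choose $a\ne0$ such that the halfspace $\{x:a^\top(x-z)\ge0\}$ misses $K'$. Write $z=\frac13c_K+\frac23z'$ with $z'\in K$. The set
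$$\tfrac23z'+\tfrac13\{x\in K:a^\top(x-c_K)\ge0\}$$
lies in $K$ and in this halfspace. By (F2), $|K'|\le(1-3^{-d-1})|K|$.

On the other hand, the restart test has just failed, so $G(x_1)\le1.1\Gamma$ for some $x_1\in K$. On $x_1+\frac1{2T}(\mathcal X-x_1)$ we have $G\le1.1\Gamma+1<2.8\Gamma$. By (12), this set lies in $K'$, so $|K'|\ge(2T)^{-d}|\mathcal X|$. In particular, $K'$ has nonempty interior. Since $(1-3^{-d-1})^m<(2T)^{-d}$, the $m$th phase cannot end with a cut. ∎

*Proof of Theorem 5.2:* Fix $x\in\mathcal X$. By (9), the phases of an epoch have total excess at most $-G(x)$. Its transitions, at most $m$ in number, have total excess at most $10m\omega=0.1\Gamma$. By Lemma 5.5, an epoch that ends with a restart has negative excess, and the last epoch has excess at most $0.2\Gamma$. Adding the two copies and using (7) completes the proof. ∎

We turn to the lower bounds. The first is the usual argument for delayed feedback, as in [8], [12], applied to the blocks of Lemma 4.1.

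**Proposition 5.6:** For every algorithm and agent $j$, there are linear costs in $\mathcal F$ with $\mathbb E\,\mathsf R^j(T)\ge d^{-1}\sqrt{S_j/6}$.

*Proof:* Apply Lemma 4.1 with $J=\{j\}$. By (i), for each $k$ there is an agent $i_k$ whose observations in $I_k$ cannot influence the states of $j$ in $I_k$. During $I_k$, give $i_k$ the cost $\sigma_ke_1^\top x$, where $e_1$ is the first coordinate vector and the $\sigma_k$ are independent uniform signs. All other costs are zero. The expected network cost along the states of $j$ is zero. By Khintchine's inequality, the expected regret is at least
$$\frac1d\,\mathbb E\Big|\sum_k\sigma_kb_k\Big|\ge\frac1d\Big(\frac13\sum_kb_k^2\Big)^{1/2}\ge\frac1d\sqrt{S_j/6}.$$
Some choice of the signs attains this bound. ∎

The second is a variant of Assouad's method [24]. One agent holds many small perturbations, and another agent, from which it does not hear, determines which perturbation matters.

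**Proposition 5.7:** Suppose that $D\ge2$. For every algorithm and agent $j$, there are costs in $\mathcal F$ with $\mathbb E\,\mathsf R^j(T)\ge cD^{d/(d+2)}$. If $D=T$, all costs can be taken smooth and $\frac1{4n}$-strongly convex on $\mathcal X$.

*Proof:* By (1), there are agents $i\ne i'$ and an interval $I$ of $D$ rounds such that the observations of $i'$ in $I$ cannot influence the states of $i$ in $I$. All costs outside $I$ are zero.

*The costs.* Fix a smooth function $\chi$, supported in the open unit ball, whose value, gradient and Hessian have norm at most $1/8$. Choose it so that $\chi(y)=\alpha e_1^\top y$ for $\|y\|\le1/2$, for some constant $\alpha\in(0,1/8]$. For $h\le1/(4d)$, take $2h$-separated points $a_1,\dots,a_N$ in $\bar B(0,1/(2d))$, with $N\ge(4dh)^{-d}$. For $\sigma\in\{\pm1\}^N$, put
$$\Psi_\sigma(x)=h^2\sum_{l=1}^N\sigma_l\,\chi\Big(\frac{x-a_l}h\Big).$$
Let $(\xi_t,\zeta_t)\in\mathbb R^d\times\mathbb R$ be independent with density $\theta^2$, where $\theta\ge0$ is a fixed smooth even function supported in the ball of radius $1/2$. Draw $\sigma$ and $k\in\{1,\dots,N\}$ uniformly and independently.

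For $t\in I$, every agent has the cost $\|x\|^2/(8n)$, to which we add
$$\tfrac18\|x\|^2+\Psi_\sigma(x)+\xi_t^\top x+\zeta_t\quad\text{for agent }i,\qquad-\tfrac12a_k^\top x\quad\text{for agent }i'.$$
Outside the unit ball, replace $\|x\|^2$ by $2\|x\|-1$. These costs belong to $\mathcal F$, and they are smooth and $\frac1{4n}$-strongly convex on $\mathcal X$.

Averaged over the noise, the network cost on $\mathcal X$ is $\frac14\|x-a_k\|^2+\Psi_\sigma(x)$ plus a constant. This function is $\frac14$-strongly convex, with minimizer $x^*=a_k-2\alpha h\sigma_ke_1$. It exceeds its minimum by at least $\alpha^2h^2/2$ whenever
$$\sigma_ke_1^\top(x-a_k)\ge0.\tag{13}$$

*The information about $\sigma_k$.* Condition on the internal randomness of the algorithm. Given $k$, the whole execution is a function of the observations of $i$. Let $\mathbb P_{\sigma,k}$ be their law, and let $\sigma^k$ be $\sigma$ with its $k$th sign reversed.

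An observation at $q$ is equivalent to the pair $(\nabla f_i^t(q),\,f_i^t(q)-q^\top\nabla f_i^t(q))$, which is a translate of $(\xi_t,\zeta_t)$. Reversing $\sigma_k$ changes the translation only if $\|q-a_k\|<h$, and then by at most $h$. Call such a state a *visit* to $a_k$. The Hellinger affinity of two translates differing by $y$ is
$$\int\theta(r)\theta(r+y)\,dr=1-\tfrac12\|\theta-\theta(\cdot+y)\|_{L^2}^2\ge1-C\|y\|^2.$$

Let $Y_k$ be the number of visits of $i$ to $a_k$ during $I$, and let $L=\lfloor4D/N\rfloor$. Stop the experiment just before visit $L+1$. For small $h$, backward induction over the rounds shows that the stopped laws under $\sigma$ and $\sigma^k$ have affinity at least $(1-Ch^2)^L$. Their total variation distance is therefore at most $Ch\sqrt L$. The experiment is not stopped on $\{Y_k\le L\}$, so
$$\mathrm{TV}(\mathbb P_{\sigma,k},\mathbb P_{\sigma^k,k})\le\mathbb P_{\sigma,k}(Y_k>L)+C\sqrt{Dh^{d+2}}.\tag{14}$$

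For fixed $\sigma$ and noise, the states of $i$ in $I$ do not depend on $k$. Hence $\sum_kY_k\le D$, and at most $N/4$ indices have $Y_k>L$. Take $h=cD^{-1/(d+2)}$ with $c$ small. The average of (14) over $\sigma$ and $k$ is then at most $1/2$.

Pairing $\sigma$ with $\sigma^k$ shows that, for each $t\in I$, the state $z_j(t)$ satisfies (13) with probability at least $1/4$. The noise in round $t$ has mean zero and is independent of $z_j(t)$ and $x^*$. The expected regret against $x^*$ is thus at least $D\alpha^2h^2/8\ge cD^{d/(d+2)}$. Some realization of the costs attains this bound. ∎

*Proof of Theorem 5.1:* By (2), $\Gamma\le C\lambda^{d+2}H$. The regret never exceeds $2nT$, so Theorem 5.2 gives $\mathbb E\,\mathsf R^j(T)\le n\Gamma+2n$ for $j\in J$. For the lower bound, choose $j\in J$ with $S_j\ge S_J/|J|$, and take the larger of the bounds in Propositions 5.6 and 5.7. If $D=1$, Proposition 5.6 suffices. ∎

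### B. Dependency of the regret on connectivity

In this subsection, $n$ and $d$ are fixed, Assumption 3.1 holds, and $T\to\infty$.

**Corollary 5.8:** Fix a digraph $\mathcal G$ and an integer $B$. Suppose that every $\mathcal G(t)$ is a subgraph of $\mathcal G$, and that every edge of $\mathcal G$ appears in each interval $\{kB+1,\dots,(k+1)B\}$, $k\ge0$.

(i) If $\mathcal G$ is strongly connected, then $\mathsf R_j^*(T)=\tilde\Theta(\sqrt T)$.

(ii) If every vertex has a path to $j$ but $\mathcal G$ is not strongly connected, then $\mathsf R_j^*(T)=\tilde\Theta\big(T^{\max\{1/2,\,d/(d+2)\}}\big)$.

(iii) If some vertex has no path to $j$, then $\mathsf R_j^*(T)=\Theta(T)$.

*Proof:* If every vertex has a path to $i$, then $\tau_i(t)\le nB$. Otherwise $\tau_i(t)=t$. Apply Theorem 5.1, together with the bound $2nT$ in case (iii). ∎

In case (ii) we have $D=T$, so the lower bound $cT^{d/(d+2)}$ holds even for smooth strongly convex costs. Within this class of graph sequences, polylogarithmic regret of the kind obtained in [1] therefore requires strong connectivity in every dimension. Sublinear regret requires much less.

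**Corollary 5.9:** For an arbitrary infinite sequence of digraphs, $\mathsf R_j^*(T)=o(T)$ if and only if $\tau_j(t)=o(t)$.

*Proof:* The age grows by at most one per round, so $S_j\ge\tau_j(T)^2/2$. Proposition 5.6 then gives necessity.

Conversely, suppose that $\tau_j(t)=o(t)$, so that $S_j=o(T^2)$. Fix $\gamma\in(0,1/4)$. In each copy, run a single phase with $K=\mathcal X$ and no tests, using a $\gamma$-net and $W=C\gamma^{-d}\sqrt{S_j}$. By Lemma A.1 with $\beta=\gamma$, with probability at least $1-\gamma$ we have $-A\le u+\gamma T+C_\gamma\sqrt{S_j}$ on $\mathcal X$, where $C_\gamma$ does not depend on $T$. Since $A\le2T$, inequality (9) bounds the expected excess by $C\gamma T+2C_\gamma\sqrt{S_j}$. Divide by $T$, let $T\to\infty$, and then let $\gamma\to0$. ∎

## VI. SENSOR NETWORKS

Consider a fixed number of sensors and a fusion center $j$ that estimate a position in $\mathcal X$. Each agent, including the center, has its own unknown convex loss at each time. The sensors transmit to the center in every round. The center broadcasts only in rounds $B,2B,\dots$, where $B\le T$ may grow with $T$. This sequence is $B$-strongly connected in the sense of [1].

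Here $S_j=T$ and $B\le D\le B+1$, while $S_i=\Theta(BT)$ for each sensor $i$. Theorem 5.1, applied to each agent separately, gives
$$\mathsf R_j^*(T)=\tilde\Theta\big(\sqrt T+B^{d/(d+2)}\big),\qquad\mathsf R_i^*(T)=\tilde\Theta\big(\sqrt{BT}\big).$$
Any bound shared by all agents is at least of order $\sqrt{BT}$, and so can greatly overstate the best regret available to the center.

The theorem also gives the number of broadcasts that the center needs. Any prescribed schedule of $N$ broadcasts has $D\ge T/(N+1)$, and equal spacing attains this order. For a position on a line or in the plane, regret $\tilde{\mathcal O}(\sqrt T)$ needs no broadcasts. For $d\ge3$, up to logarithmic factors, $T^{1/2-1/d}$ scheduled broadcasts are necessary and sufficient. In three dimensions, a silent center has minimax regret $\tilde\Theta(T^{3/5})$, and about $T^{1/6}$ broadcasts reduce it to $\tilde\Theta(\sqrt T)$.

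## VII. CONCLUSIONS AND FUTURE WORK

For Lipschitz convex costs with local first-order feedback, we have determined the minimax individual regret on every known sequence of digraphs, up to logarithmic factors, in fixed dimension and for a fixed number of agents. It is the sum of two terms. One measures how late information reaches the agent. The other measures how long some agent must choose its observations without hearing from another.

Several questions remain open. Our algorithm is not efficient and places no limit on message size. It serves the group $J$ at the expense of the other agents, and we do not know which vectors of individual regrets can be attained simultaneously. The sharp dependence on $n$ and $d$, adaptation to unknown ages, and the analogue of Theorem 5.1 for strongly convex costs are also left for future work.

## APPENDIX

We first record a standard estimate for exponential weights, in the batched form used above.

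**Lemma A.1:** Let $\mathcal N$ be a finite set and $\beta\in(0,1)$. Consider at most $N$ rounds, split into batches of fixed lengths $b_k$ with $\sum_kb_k^2\le W^2$. Let $\hat\ell^t:\mathcal N\to\mathbb R$ be adapted random functions with
$$|\hat\ell^t|\le W,\qquad\mathbb E_t(\hat\ell^t)^2\le W^2/N,\qquad\mathbb E_t\hat\ell^t\ge\ell^t,$$
where $|\ell^t|\le3$ and $\ell^t$ is determined before its batch begins. Let $p^t$ be given by (4), with the sum over earlier batches, and put $\omega'=W(7+3\ln(5|\mathcal N|/\beta))$. With probability at least $1-\beta$, the following hold at the end of every batch and for all $x\in\mathcal N$:

(i) $\big|\sum_t(\hat\ell^t-\mathbb E_t\hat\ell^t)(x)\big|\le\omega'$ and $\big|\sum_t\langle p^t,\hat\ell^t-\mathbb E_t\hat\ell^t\rangle\big|\le\omega'$;

(ii) $\sum_t\langle p^t,\ell^t\rangle\le\sum_t\mathbb E_t\hat\ell^t(x)+\omega'$.

The same holds if the process is stopped at the end of a batch by a stopping rule.

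*Proof:* Put $r=\ln(5|\mathcal N|/\beta)$. Let $Y_t$ be one of the $2|\mathcal N|+2$ sequences $\pm\hat\ell^t(x)/W$ and $\pm\langle p^t,\hat\ell^t\rangle/W$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$\mathbb E_te^{Y_t}\le\exp(\mathbb E_tY_t+1/N).\tag{15}$$
By the maximal inequality for nonnegative supermartingales, all partial sums of $Y_t-\mathbb E_tY_t$ are at most $1+r$, except with probability $e^{-r}$. This gives (i).

Let $\Phi_k=|\mathcal N|^{-1}\sum_x\exp(-W^{-1}\sum_t\hat\ell^t(x))$, where $t$ runs over the first $k$ batches. Apply (15) successively within batch $k$, and then Hoeffding's lemma to the average over $x$. The conditional expectation of $\Phi_k/\Phi_{k-1}$ at the start of the batch is then at most
$$\exp\Big(\frac{b_k}N+\frac{9b_k^2}{2W^2}-\frac1W\sum_{t\text{ in batch }k}\langle p^t,\ell^t\rangle\Big).$$
Except with probability $e^{-r}$, the maximal inequality gives $\ln\Phi_k+W^{-1}\sum_t\langle p^t,\ell^t\rangle\le6+r$ for all $k$. Keeping one term of $\Phi_k$, we obtain
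$$\sum_t\langle p^t,\ell^t\rangle\le\sum_t\hat\ell^t(x)+W(6+2r).$$
The bound on the partial sums now gives (ii). The total failure probability is at most $(2|\mathcal N|+3)e^{-r}\le\beta$. For a stopped process, set all later losses to zero. ∎

We next construct the survey. We first design it for a known reference function $\varphi\in\mathcal F$, and then remove the reference by the minimax theorem. Put
$$\psi(x)=\varphi(x)+\tfrac12\|x\|^2+d\cdot\operatorname{dist}(x,\mathcal X).$$
This function is $1$-strongly convex, and it is $(d+3)$-Lipschitz on $\bar B(0,2)$. For $x\in\mathcal X$ and $0<\delta\le1/2$, define
$$\begin{aligned}
E(x,\delta)&=\{u:\psi(x+u)+\psi(x-u)-2\psi(x)\le\delta\},\\
Q(x,\delta)&=\{q\in\mathcal X:\operatorname{dist}(q,x+E(x,\delta))\le2\delta\}.
\end{aligned}$$
The set $x+E(x,\delta)$ is the projection of a Macbeath region of the epigraph of $\psi$.

**Lemma A.2:** The following hold.

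(i) The set $E=E(x,\delta)$ is a symmetric convex body, and
$$\bar B(0,c\delta)\subset E\subset\bar B(0,\sqrt\delta),\qquad x+E\subset(1+\delta)\mathcal X,\qquad\tfrac12E\subset E(x,\delta/2)\subset E.$$

(ii) There is a probability density $\pi$ on $\mathcal X$, depending on $\varphi$ and $\delta$ but not on $x$, such that $\pi\ge c\,\delta^{d/2}/|E(x,\delta)|$ on $Q(x,\delta)$ for every $x\in\mathcal X$.

*Proof:* The second difference defining $E$ is convex and even in $u$, and it vanishes at zero. It is at most $2(d+3)\|u\|$ for $\|u\|\le1$, and at least $\|u\|^2+d\cdot\operatorname{dist}(x+u,\mathcal X)$ for all $u$. Since $\bar B(0,\delta/d)\subset\delta\mathcal X$, this proves (i).

For (ii), define
$$\Lambda(q,p)=\psi(q)-p^\top q-\min_y\big(\psi(y)-p^\top y\big)\ge0,$$
and, for $q\in\mathcal X$,
$$\tilde\pi(q)=\big|\{p\in\bar B(0,d+4):\Lambda(q,p)\le(4d+17)\delta\}\big|.$$
For fixed $p$, strong convexity confines the points $q$ satisfying this inequality to a ball of radius $C\sqrt\delta$. By Fubini's theorem, $\int\tilde\pi\le C\delta^{d/2}$. It therefore suffices to prove that $\tilde\pi\ge c\delta^d/|E|$ on $Q(x,\delta)$, and to normalize $\tilde\pi$.

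Let $P=\{p:\Lambda(x,p)\le\delta\}$, which is the set in (F3). The Lipschitz bound gives $P\subset\bar B(0,d+4)$, and strong convexity shows that $P$ has nonempty interior. For $p\in P$ and $u\in E$,
$$\Lambda(x+u,p)+\Lambda(x-u,p)\le2\Lambda(x,p)+\delta\le3\delta.$$
The function $\Lambda(\cdot,p)$ is $(2d+7)$-Lipschitz on $\bar B(0,2)$. Hence $\Lambda(q,p)\le(4d+17)\delta$ for $q\in Q(x,\delta)$, and so $\tilde\pi\ge|P|$ on $Q(x,\delta)$.

To bound $|P|$, take a subgradient $p_0$ of $\psi$ at $x$ and put $\eta(u)=\psi(x+u)-\psi(x)-p_0^\top u\ge0$. Suppose that $u$ is in the interior of $\delta(P-P)^\circ$. By (F3), there are $s,s'>0$ with
$$\frac{\eta(su)+\delta}s+\frac{\eta(-s'u)+\delta}{s'}<\delta.$$
Then $s,s'>1$, and convexity gives $\eta(u)+\eta(-u)<\delta$. Thus $u\in E$. By (F1), $|P|\,|E|\ge c\delta^d$, as required. ∎

*Proof of Proposition 4.3:* Fix $\varphi\in\mathcal F$ and $x\in\mathcal N$, and write $\delta_l=2^{-l}$. We join $\nu_0$ to a measure concentrated near $x$ by a chain of measures. For $1\le l\le\kappa$, let $\nu_l$ be uniform on $(1-\delta_l)(x+E(x,\delta_l))$. Let $\nu_{\kappa+1}$ be uniform on $(1-\epsilon)(x+\frac12E(x,\epsilon))$.

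*Variance.* Let $1\le l\le\kappa$. By Lemma A.2(i), both $\nu_l$ and $\nu_{l+1}$ are supported in $Q(x,\delta_l)$ and have densities at most $4^d/|E(x,\delta_l)|$. The set $Q(x,\delta_l)$ is convex and has diameter at most $6\sqrt{\delta_l}$. Let $V_{x,l}$ be the field of Lemma 4.2 for $\nu_{l+1}-\nu_l$, and let $\pi_l$ be the density of Lemma A.2(ii) for $\delta_l$. Then
$$\|V_{x,l}\|\le C\delta_l^{(1-d)/2}\pi_l,\qquad\int\frac{\|V_{x,l}\|^2}{\pi_l}\le C\delta_l^{(1-d)/2}\int\|V_{x,l}\|\le C\delta_l^{1-d/2}.\tag{16}$$
For $l=0$, take $Q=\mathcal X$ and let $\pi_0$ be uniform. The densities of $\nu_0$ and $\nu_1$ are at most $C$, so (16) holds in this case too.

Draw $l$ uniformly from $\{0,\dots,\kappa\}$ and then $q$ from $\pi_l$. This draw does not depend on $x$. Put
$$v(x)=(\kappa+1)\frac{V_{x,l}(q)}{\pi_l(q)},\qquad w(x)=-v(x)\,\mathbf 1\{l=\kappa\}.$$
Property (iii) follows from (16).

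*Bias.* By telescoping, the expectations in the proposition are, for this reference function,
$$U_\varphi f(x)=\nu_{\kappa+1}f-\nu_0f,\qquad\Delta_\varphi f(x)=\nu_\kappa f-\nu_{\kappa+1}f.$$
The measure $\nu_\kappa$ is symmetric about $x'=(1-\epsilon)x$, and $\nu_{\kappa+1}$ is its contraction by $1/2$ about $x'$. For $f\in\mathcal F$, convexity gives
$$f(x')\le\nu_{\kappa+1}f\le\tfrac12\big(f(x')+\nu_\kappa f\big).$$
Equivalently, $0\le\nu_{\kappa+1}f-f(x')\le\Delta_\varphi f(x)$. Since $\|x-x'\|\le\epsilon$ and $\mathcal X$ has diameter at most $2$, property (i) follows.

For $f=\varphi$, the second differences of $\varphi$ are at most those of $\psi$. With $u$ uniform on $E(x,\epsilon)$, we obtain
$$\Delta_\varphi\varphi(x)\le\nu_\kappa\varphi-\varphi(x')\le\mathbb E\,\varphi(x+u)-\varphi(x)+3\epsilon\le4\epsilon.\tag{17}$$

*Removing the reference function.* By the Arzelà–Ascoli theorem, there is a finite set $\mathcal F_0\subset\mathcal F$ that approximates every member of $\mathcal F$ within $\epsilon$ on $\mathcal X$, up to an additive constant. Replacing $f$ by such an approximation changes $\Delta_\varphi f$ by at most $2\epsilon$.

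Consider the finite game with payoff $\langle\mu,\Delta_\varphi f\rangle$, in which the minimizer chooses $\varphi\in\mathcal F_0$ and the maximizer chooses $f\in\mathcal F_0$. The payoff is linear in $f$, so a mixed strategy of the maximizer acts as its mean $\bar f\in\mathcal F$. By (17), responding with an approximation of $\bar f$ gives payoff at most $6\epsilon$. The minimax theorem therefore provides a distribution of $\varphi$ such that $\mathbb E_\varphi\langle\mu,\Delta_\varphi f\rangle\le6\epsilon$ for all $f\in\mathcal F_0$. For all $f\in\mathcal F$, the bound is $8\epsilon$.

Draw $\varphi$ from this distribution, and then draw $(q,v,w)$ as above. This gives (ii), and properties (i) and (iii) are preserved by the mixture. ∎
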